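\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Approximation of arbitrary flows by heterogeneous oligopoly games with the isoelastic demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cournot games in discrete time with the price $1/Q$ and constant marginal costs. Two large firms with equal or nearly equal costs use the naive, the adaptive or the local monopolistic approximation rule, and the other firms use the gradient rule. We prove that this family is universal when the number of firms is free. Given a smooth vector field on $\R^d$, a ball and an accuracy, the number of firms, their costs and their speeds can be chosen with the following effect. On an open set of positive outputs, an iterate of the game moves the rescaled outputs of $d$ firms by the time-one map of the field, up to that accuracy in $C^r$, and contracts all other directions. For a polynomial field of degree $D$, exactly $4+d\binom{d+D}{d}$ firms are used, whatever the accuracy. The conclusion holds on open sets of parameters. In particular, a game with $34$ firms has attracting chaos that persists under all small changes of the parameters, and larger games have attractors with any number of positive Lyapunov exponents. The gradient firms in the construction are small and have large speed parameters, and the time scale is long.\\

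\par\textbf{Keywords:} oligopoly games; heterogeneous firms; isoelastic demand; universality; robust chaos
\end{abstract}

\section{Introduction}

Since Cournot \cite{Cournot}, the theory of oligopoly has asked what happens when firms repeatedly revise their outputs by simple rules. Puu \cite{Puu} found that chaos appears under very plain assumptions: the price is the reciprocal of the total supply, and marginal costs are constant. His market became a standard place to compare decision rules, notably the naive and adaptive best responses, the gradient rule \cite{BN} and the local monopolistic approximation (LMA) \cite{Tuinstra,BNS}.

Most of this literature treats one combination of rules at a time. Tramontana and Elsadany \cite{TE} and Naimzada and Tramontana \cite{NT} introduced two heterogeneous triopolies and observed two routes to chaos numerically. Li \cite{Li} derived exact conditions for their period-doubling and Neimark-Sacker bifurcations. He suggested that the stabilizing effect of LMA might extend to markets of any size, and he named a rigorous proof of chaos as a goal. Local stability under the entry of further firms is studied in \cite{TEXA,Li2}. For one of the two triopolies, Pireddu \cite{Pireddu} proved by a topological method that a chaotic invariant set exists. That method does not show that the set attracts other orbits.

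Behind these studies lies a general question. Which kinds of long-run behavior can this market produce? The model looks rigid. Demand is fixed, the good is homogeneous, firms interact through a single number, and each firm has at most two parameters. Moreover, best-response dynamics in continuous time converge for these payoffs \cite{EGG}, even with arbitrary individual speeds \cite{Ghosh}.

We show that in discrete time the market can approximate every smooth flow. Take either triopoly of \cite{Li}, give the first two firms the same cost, and let further gradient firms enter. For suitable costs and speeds of the gradient firms, the outputs of $d$ entrants follow any prescribed differential equation on a ball of $\R^d$ as closely as we wish, and the remaining directions are contracted (Theorem \ref{thm:main}). A polynomial equation needs one firm per coefficient and four more. For example, the Lorenz system
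\begin{equation}\label{eq:lorenz}
\dot v_1=10(v_2-v_1),\qquad \dot v_2=28v_1-v_2-v_1v_3,\qquad \dot v_3=v_1v_2-\tfrac83v_3
\end{equation}
is a quadratic field on $\R^3$, and such a field has $30$ coefficients. We deduce that a game with $34$ firms has an open set of parameters for which all orbits from an open set of initial outputs have a positive Lyapunov exponent (Corollary \ref{cor:chaos}). The same proof covers gradient firms facing a linear demand (Theorem \ref{thm:linear}).

The closest earlier results obtain complicated or arbitrary behavior by designing the interaction. Rand \cite{Rand} and Dana and Montrucchio \cite{DM} choose reaction or payoff functions. Smale \cite{Smale} chooses the growth functions of competing species. Andrade, Frongillo and Piliouras \cite{AFP} choose a payoff matrix and approximate a given flow on an invariant submanifold of replicator dynamics. None of this freedom is available here.

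Our source of freedom is a long stable cycle of the third firm, whose output obeys a logistic map in a scaling limit. Each time this cycle passes near the critical point, it amplifies one linear combination of the entrants' outputs and feeds a square root of it back into their growth rates. The itinerary of the cycle selects the linear combinations and the weights. We show that any Taylor polynomial can be assembled from these terms, first approximately and then exactly.

Three ideas in the proof have precedents. Fluctuations allow many competitors to coexist on one resource, as in Armstrong and McGehee \cite{AM}. Repeated passages near a homoclinic tangency generate universal dynamics in \cite{GTS,Turaev,MT}, where arbitrary small perturbations of the map are allowed. The route from prescribed Taylor polynomials to prescribed dynamics follows the jet realization method of Pol\'a\v{c}ik \cite{Polacik}.

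Section \ref{sec:models} introduces the games, states the theorems and derives a limit model. Section \ref{sec:cycles} constructs its long cycles, and Section \ref{sec:itin} chooses their itineraries. Section \ref{sec:tuning} makes the cycle stable and the Taylor polynomial exact. The theorems are proved in Section \ref{sec:univ} and applied to attractors in Section \ref{sec:chaos}. Section \ref{sec:con} discusses their scope.

\section{Models}\label{sec:models}

There are $n$ firms with outputs $x_i$ and constant marginal costs $c_i>0$. The price is $1/Q$, where $Q=\sum_i x_i$, so the marginal profit of firm $i$ is
$$\phi_i=\frac{Q-x_i}{Q^2}-c_i.$$
We use the rules of \cite{Li}. With all right-hand sides evaluated at period $t$, they are
\begin{align*}
\text{adaptive:}\quad &x_i(t+1)=(1-l_i)x_i+l_i\Big[\sqrt{(Q-x_i)/c_i}-(Q-x_i)\Big],\quad 0<l_i\le 1,\\
\text{LMA:}\quad &x_i(t+1)=x_i+\tfrac12Q^2\phi_i,\\
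\text{gradient:}\quad &x_i(t+1)=x_i(1+k_i\phi_i),\quad k_i>0.
\end{align*}
The naive rule is the adaptive rule with $l_i=1$.

Let $T_n$ denote the following game. Firms $1$ and $2$ have $c_1=c_2=1/2$, and each uses any one of these rules, with $k_i<4$ in the gradient case. Their rules and parameters are fixed from now on. Firms $3,\dots,n$ use the gradient rule. The common value $1/2$ is only a choice of units. For $n=3$, the family contains the models $T_{ANB}$ and $T_{LNB}$ of \cite{Li} with $c_1=c_2$.

\begin{definition}[Reproduction of a Flow]\label{def:rep}
Let $F$ be a smooth vector field on $\R^d$. Let $B$ be a closed ball from which its solutions exist up to time $1$, and let $f:B\to\R^d$ be the time-one map. Let $r\ge1$ and $0<\varepsilon<1$, and let $\DD$ be the closed unit ball of $\R^{n-d}$. A map $T$ in $n$ variables \emph{$(r,\varepsilon)$-reproduces $F$ on $B$} if there are an integer $N\geq1$, an open set $O\supset B\cup f(B)$ and a smooth embedding $H:O\times\DD\to\R^n$ with the following properties.
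\begin{enumerate}
\item The iterates $T^t$, $0\le t\le N$, are defined on $H(B\times \DD)$ and have positive coordinates there.
\item The map $H^{-1}\circ T^N\circ H$ is defined on $B\times\DD$, and its $C^r$ distance from $(v,s)\mapsto(f(v),0)$ is less than $\varepsilon$.
\item Each $v_i$ is an affine function of a single coordinate of $H(v,s)$, that is, of the output of one firm.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $F$ be a polynomial vector field on $\R^d$ of degree at most $D$, where $D\ge1$, and let
$$n=4+d\binom{d+D}{d}.$$
For all $B,r,\varepsilon$ as in Definition \ref{def:rep}, there are positive costs $c_3,\dots,c_n$ and speeds $k_3,\dots,k_n$ for which $T_n$ $(r,\varepsilon)$-reproduces $F$ on $B$. This remains true after any sufficiently small change of all the parameters, including $c_1$ and $c_2$.

The same conclusion holds for every smooth $F$, with $n$ depending on $F,B,r,\varepsilon$.
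\end{theorem}

\begin{theorem}\label{thm:linear}
The conclusions of Theorem \ref{thm:main} also hold for the linear price $1-Q$, when all firms use the gradient rule and all costs and speeds may be chosen. In the polynomial case one can take $n=2+d\binom{d+D}{d}$.
\end{theorem}

Both theorems will follow from the study of one polynomial map. Its variables are a number $y$, which describes firm $3$, and a vector $u=(u_0,\dots,u_{q-1})$, which describes the $q=n-3$ \emph{entrants}. With $Z=\sum_ju_j$, the \emph{limit model} is
\begin{equation}\label{eq:S}
S:\ \left\{\begin{aligned}
y(t+1)&=y\,(\mu-y-Z),\\
u_j(t+1)&=\lambda_ju_j\big(1-z_j(y+2Z+2u_j)\big).
\end{aligned}\right.
\end{equation}
Here $0<\mu<4$, $\lambda_j>0$ and $0<z_j<1/4$. We call $\lambda_j(1-z_j(y+2Z+2u_j))$ the \emph{growth factor} of entrant $j$.

We prove asymptotic estimates uniformly on complex neighborhoods. By Cauchy's inequalities, they then also hold for derivatives of any fixed order on smaller sets.

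\begin{proposition}\label{prop:limit}
Fix $\mu,\lambda,z$, and let $\kappa>0$ be small. In $T_n$ choose
\begin{equation}\label{eq:par}
k_3=\frac1\kappa,\quad c_3=1-\kappa(\mu-1),\quad k_{4+j}=\frac{2\lambda_jz_j}{\kappa},\quad c_{4+j}=1-\kappa\,\frac{\lambda_j-1}{2\lambda_jz_j},
\end{equation}
and use the coordinates
$$x_i=\tfrac12+\kappa^{3/2}s_i\quad(i=1,2),\qquad x_3=\kappa y/2,\qquad x_{4+j}=\kappa u_j.$$
As $\kappa\to0$, the map $T_n$ converges in $C^r$ on bounded sets to the product of $S$ and a linear map $(s_1,s_2)\mapsto(\theta_1s_1,\theta_2s_2)$ with $|\theta_i|<1$.
\end{proposition}

\begin{proof}
For $i=1,2$, regard the rule of firm $i$ as an analytic function of $x_i$ and $Q-x_i$ near $(1/2,1/2)$. At this point its value is $1/2$ and its derivative in the second argument is $0$. Its derivative $\theta_i$ in the first argument is $1-l_i$, $1/2$ or $1-k_i/2$ for the three rules. Both arguments are $1/2+O(\kappa)$, so $s_i(t+1)=\theta_is_i+O(\kappa^{1/2})$.

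For $i\ge3$ we have
$$\phi_i=1-c_i-\kappa(y/2+Z)-x_i+O(\kappa^{3/2}).$$
Substituting \eqref{eq:par} gives \eqref{eq:S} up to $O(\kappa^{1/2})$. All estimates are uniform on bounded complex sets.
\end{proof}

\section{Long Cycles}\label{sec:cycles}

For $u=0$ and $\mu=4$, the first equation of \eqref{eq:S} is $y\mapsto y(4-y)$. Its critical point has the orbit $2\mapsto4\mapsto0$. The orbits leaving $0$ are described by the entire function
$$Y(\xi)=2-2\cos\sqrt\xi,\qquad Y(4\xi)=Y(\xi)\big(4-Y(\xi)\big),\qquad Y(0)=0,\quad Y'(0)=1.$$
A \emph{letter} is an odd positive integer $\alpha$. The number $\xi_\alpha=(\alpha\pi/2)^2$ satisfies $Y(\xi_\alpha)=2$ and $Y'(\xi_\alpha)\ne0$, so each letter describes one path from $0$ back to the critical point. Put
$$L(z,\xi)=\sum_{t\ge0}\log\big(1-zY(4^{-t}\xi)\big),\qquad L_\alpha(z)=L(z,\xi_\alpha),\qquad A_\alpha(z)=\frac{\partial_\xi L(z,\xi_\alpha)}{Y'(\xi_\alpha)}.$$
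The function $L$ is holomorphic near $(0,1/4)\times(0,\infty)$. We also write $\beta_j=1+2z_j$.

The next proposition describes an excursion that starts near the critical point. The integer $p$ tends to infinity.

\begin{proposition}\label{prop:exc}
Fix an integer $\nu$, and let $\ell=p+\nu+1$. Let $(\delta,\eta,V,z)$ range over a bounded complex set, and suppose that
$$\mu=4-4^{-p}\delta,\qquad \lambda_j=1+O(1/p),\qquad y(0)=\mu/2+2^{-p}\eta,\qquad u(0)=4^{-p}V.$$
Put $X=\delta+\eta^2+\sum_j\beta_jV_j$. Then there is a number $\xi=4^\nu X+O(1/p)$ such that
\begin{equation}\label{eq:yend}
y(\ell)=Y(\xi)+O(p4^{-p}).
\end{equation}
Suppose also that $(z_j,4^\nu X)$ stays in a small complex neighborhood of a point of $(0,1/4)\times(0,\infty)$. Then the logarithms of the first $\ell$ growth factors of entrant $j$ have the sum
\begin{equation}\label{eq:growth}
\ell\log\lambda_j+\log(1-4z_j)+L(z_j,\xi)+\log(1-z_jy(0))-\log(1-z_jy(\ell))+O(p4^{-p}).
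\end{equation}
\end{proposition}

\begin{proof}
The first step gives
$$y(1)=\mu^2/4-4^{-p}\eta^2-y(0)Z(0)=4+O(4^{-p}),\qquad u_j(1)=4^{-p}\big((1-2z_j)V_j+O(1/p)\big).$$
Since $\mu-\mu^2/4=4^{-p}\delta\mu/4$, it follows that
$$\mu-y(1)-Z(1)=4^{-p}(X+O(1/p)),\qquad y(2)=4^{1-p}(X+O(1/p)).$$
Define $\xi=4^{\ell-2}Y^{-1}(y(2))$ with the local inverse of $Y$ at $0$. Then $\xi=4^\nu X+O(1/p)$.

For $2\le t\le\ell$, put $\tilde y(t)=Y(4^{t-\ell}\xi)$ and $e(t)=4^{\ell-t}|y(t)-\tilde y(t)|$. We have $\tilde y(t)=O(4^{t-\ell})$, $e(2)=0$ and $u(2)=O(4^{-p})$. Moreover,
$$y(t+1)-\tilde y(t+1)=(y-\tilde y)(4-y-\tilde y)-y\,(4^{-p}\delta+Z).$$
As long as $e(t)\le1$ and $|u(t)|\le1/p$, we therefore have, with a constant $C$ independent of $p$ and $t$,
\begin{align*}
|u(t+1)|&\le(1+C/p+C4^{t-\ell})\,|u(t)|,\\
e(t+1)&\le(1+C4^{t-\ell})\,e(t)+C(4^{-p}+|u(t)|).
\end{align*}
The products of the two multiplicative factors over $t<\ell$ are bounded independently of $p$. For large $p$, induction gives $u(t)=O(4^{-p})$ and $e(t)=O(p4^{-p})$ for all $t\le\ell$. This proves \eqref{eq:yend}.

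Up to $O(p4^{-p})$, the sum of the logarithms is now
$$\ell\log\lambda_j+\log(1-z_jy(0))+\log(1-4z_j)+\sum_{t=1}^{\ell-2}\log\big(1-z_jY(4^{-t}\xi)\big).$$
The last sum equals $L(z_j,\xi)-\log(1-z_jY(\xi))+O(4^{-p})$, which gives \eqref{eq:growth}.
\end{proof}

We next join several excursions into a cycle.

\begin{definition}[Itinerary]
An \emph{itinerary} consists of letters $\alpha_1,\dots,\alpha_M$, integers $\nu_0,\dots,\nu_{M-1}$ and signs $\varsigma_1,\dots,\varsigma_{M-1}\in\{\pm1\}$ such that the numbers
$$a_m=4^{-\nu_m}\xi_{\alpha_{m+1}}$$
satisfy $a_0<a_m$ for $1\le m<M$.
\end{definition}

The orbit will pass near the critical point $M$ times per period. From passage $m$ to passage $m+1$ it takes $p+\nu_m+1$ steps and follows the letter $\alpha_{m+1}$. The sign $\varsigma_m$ is the side of the critical point on which passage $m$ lies. Put $P=\sum_m(p+\nu_m+1)$, and define
\begin{equation}\label{eq:W}
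\bar L=\frac1M\sum_{m=1}^ML_{\alpha_m},\qquad h_m=\exp\sum_{i=1}^m(L_{\alpha_i}-\bar L),\qquad W_m(V)=\sum_j\beta_jh_m(z_j)V_j.
\end{equation}
In particular, $h_0=h_M=1$. We replace the parameters $\mu,\lambda$ by $\delta,b$ through
\begin{equation}\label{eq:lambda}
\mu=4-4^{-p}\delta,\qquad P\log\lambda_j=2^{-p}b_j-M\log(1-4z_j)-M\bar L(z_j).
\end{equation}
For bounded $b$, this gives $\lambda_j=1+O(1/p)$. Finally, write
$$S^P(y,u)=\Big(\Pi(y,u),\ \big(u_je^{g_j(y,u)}\big)_j\Big),$$
where $g_j$ is the sum of the logarithms of the $P$ growth factors of entrant $j$. Thus $g_j$ also makes sense at $u_j=0$.

\begin{proposition}\label{prop:cycle}
Fix an itinerary and a point $z^*\in(0,1/4)^q$, and let $b$ range over a complex ball centered at $0$. For large $p$ there are holomorphic functions $\Delta^p$ and $\Gamma^p_j$ of $(\eta,V,z,b)$, real for real arguments, with the following properties. They are defined for $(\eta,V,z)$ in a neighborhood of $(0,0,z^*)$ that does not depend on $p$.
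\begin{enumerate}
\item If $\delta=\Delta^p$, $y=\mu/2+2^{-p}\eta$ and $u=4^{-p}V$, then $\Pi(y,u)=y$ and $g_j(y,u)=2^{-p}\Gamma_j^p$.
\item Uniformly as $p\to\infty$,
\begin{align*}
\Delta^p&\to\Delta:=a_0-\eta^2-W_0(V),\\
\Gamma_j^p&\to b_j+A_{\alpha_M}(z_j)\,\eta+\sum_{m=1}^{M-1}\varsigma_mA_{\alpha_m}(z_j)\sqrt{a_m-\Delta-W_m(V)}.
\end{align*}
\item At the real points in (1) with $\eta=0$ and $V=0$, the derivative $\partial\Pi/\partial u_0$ has the sign of
$$\prod_{m=1}^MY'(\xi_{\alpha_m})\prod_{m=1}^{M-1}\varsigma_m.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Treat $\delta,\eta_1,\dots,\eta_{M-1}$ as unknowns, and put $\eta_0=\eta_M=\eta$ and $V^{(0)}=V$. Define $y_{m+1}$ and $V^{(m+1)}$ recursively by
$$\big(y_{m+1},\,4^{-p}V^{(m+1)}\big)=S^{p+\nu_m+1}\big(\mu/2+2^{-p}\eta_m,\ 4^{-p}V^{(m)}\big).$$
These pieces form one orbit with $\Pi=y$ when
\begin{equation}\label{eq:match}
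y_{m+1}=\mu/2+2^{-p}\eta_{m+1},\qquad 0\le m<M.
\end{equation}
We work near the base point
$$\eta=0,\quad V=0,\quad z=z^*,\quad \delta=a_0,\quad \eta_m=\varsigma_m\sqrt{a_m-a_0}\quad(1\le m<M).$$

By \eqref{eq:lambda}, $(p+\nu_m+1)\log\lambda_j\to-\log(1-4z_j)-\bar L(z_j)$. Proposition \ref{prop:exc} and induction on $m$ show that $y_m$ and $V^{(m)}$ converge uniformly on a fixed neighborhood of the base point, and that $V^{(m)}=O(|V|)$. The limit of \eqref{eq:match} is
$$Y(4^{\nu_m}X_m)=2,\qquad X_m=\delta+\eta_m^2+\sum_j\beta_j\lim_{p\to\infty} V_j^{(m)}.$$
Near the base point this means $X_m=a_m$. If $X_i=a_i$ for all $i<m$, then \eqref{eq:growth} gives $\lim V_j^{(m)}=h_m(z_j)V_j$. Hence the limit system is solved by
\begin{equation}\label{eq:etam}
\delta=\Delta,\qquad \eta_m=\varsigma_m\sqrt{a_m-\Delta-W_m(V)}\quad(1\le m<M).
\end{equation}
At the base point its Jacobian in the unknowns is triangular, and the diagonal entries are nonzero because $Y'(\xi_\alpha)\ne0$ and $a_m>a_0$. The equations converge together with their derivatives, and the limit does not involve $b$. The implicit function theorem therefore solves \eqref{eq:match} on a neighborhood independent of $p$, and the solution converges to \eqref{eq:etam}. By uniqueness it is real for real data. Let $\Delta^p$ be its $\delta$-component.

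Let $\xi$ be the number that Proposition \ref{prop:exc} assigns to the excursion ending at passage $m$. By \eqref{eq:yend} and \eqref{eq:match}, $Y(\xi)=2+2^{-p}\eta_m+O(p4^{-p})$. Since $\xi$ is close to $\xi_{\alpha_m}$, we obtain
$$L(z_j,\xi)=L_{\alpha_m}(z_j)+2^{-p}A_{\alpha_m}(z_j)\eta_m+O(p4^{-p}).$$
Now add \eqref{eq:growth} over the $M$ excursions. The terms containing the endpoints cancel, because $y$ returns to its initial value. By \eqref{eq:lambda},
$$\Gamma_j^p:=2^pg_j=b_j+\sum_{m=1}^MA_{\alpha_m}(z_j)\eta_m+O(p2^{-p}).$$
This proves (1) and (2).

For (3), hold the parameters and $y(0)$ fixed, and differentiate the actual orbit with respect to $V_0$ at $V=0$. Denote this derivative by a dot. Each $V_j^{(m)}$ equals $V_j$ times a product of growth factors, and this product is bounded at $V=0$. Hence $\dot V^{(m)}=O(1)$. Also $\dot\eta_m=2^p\dot y_m$ for $1\le m<M$. Differentiating the estimate $y(\ell)=Y(4^\nu X)+O(1/p)$ gives
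\begin{align*}
\dot y_1&=4^{\nu_0}Y'(\xi_{\alpha_1})\beta_0+o(1),\\
\dot y_{m+1}&=2^{p+1}\big(4^{\nu_m}Y'(\xi_{\alpha_{m+1}})\eta_m+o(1)\big)\dot y_m+O(1).
\end{align*}
The first term dominates at every step, so $\dot y_M$ has the asserted sign.
\end{proof}

\section{Choice of the Itinerary}\label{sec:itin}

We now show that the sums of square roots in Proposition \ref{prop:cycle} can approximate arbitrary Taylor polynomials. Fix $q$ and $D$. We use the $2q$ letters $\cA=\{1,3,\dots,4q-1\}$, and each of them will occur equally often. Thus $\bar L$ is the average of $L_\alpha$ over $\cA$. Put $h_*=\exp(L_1-\bar L)$.

\begin{proposition}\label{prop:generic}
There is a point $z^0\in(0,1/4)^q$ with the following properties.
\begin{enumerate}
\item The $2q\times2q$ matrix with rows $(A_\alpha(z_j^0))_{\alpha\in\cA}$ and $(A'_\alpha(z_j^0))_{\alpha\in\cA}$ is invertible.
\item $A_\alpha(z_0^0)\ne0$ for all $\alpha\in\cA$.
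\item The numbers $\prod_jh_*(z^0_j)^{\gamma_j}$, for multi-indices $\gamma$ with $|\gamma|\le D$, are distinct.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y_{\alpha,t}=Y(4^{-t}\xi_\alpha)=2-2\cos(\alpha\pi/2^{t+1})$. The functions
$$A_\alpha(z)=-\frac1{Y'(\xi_\alpha)}\sum_{t\ge0}\frac{z\,4^{-t}Y'(4^{-t}\xi_\alpha)}{1-zy_{\alpha,t}},\qquad L_\alpha'(z)=-\sum_{t\ge0}\frac{y_{\alpha,t}}{1-zy_{\alpha,t}}$$
are meromorphic in the plane. Since letters are odd, $y_{\alpha,t}$ and $Y'(4^{-t}\xi_\alpha)$ are nonzero. For the same reason, $y_{\alpha,t}=y_{\alpha',t'}$ forces $t=t'$ and $\alpha\equiv\pm\alpha'\pmod{2^{t+2}}$. For large $t$, the point $1/y_{\alpha,t}$ is therefore a pole of $A_\alpha$ and of $L'_\alpha$, and it is not a pole for any other letter of $\cA$. Hence the $A_\alpha$ are linearly independent and $h_*$ is not constant.

Each required condition is the nonvanishing of finitely many analytic functions on $(0,1/4)^q$. It suffices to show that none of them vanishes identically. For (2) and (3) this follows from the previous paragraph.

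For (1), choose the points one at a time. Let $E$ be the space of linear combinations of the $A_\alpha$ that vanish, together with their derivatives, at the points already chosen. If $\dim E\ge2$, two independent members of $E$ have a nonzero Wronskian at some point of $(0,1/4)$. Choosing this point lowers $\dim E$ by two. After $q$ steps $E=0$, and the matrix is invertible.
\end{proof}

Let $\mathsf w$ be a concatenation of $2q$ permutations of $\cA$, one ending with each letter. Put $t_*=\binom{q+D}{D}$. The \emph{base word} consists of $t_*$ copies of the word ``$\mathsf w$ followed by the letter $1$'', and then $t_*$ copies of every letter other than $1$. Write it as $\alpha_1\dots\alpha_{M_0}$.

All letters occur equally often in the base word. A complete permutation leaves $h_m$ unchanged, and an extra letter $1$ multiplies it by $h_*$. Consequently,
\begin{equation}\label{eq:word}
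\text{for all $\alpha\in\cA$ and $0\le t<t_*$, some position $m$ has $\alpha_m=\alpha$ and $h_m=h_*^t$.}
\end{equation}
For an array $\chi\in\R^{M_0\times D}$, define
$$\Phi_\chi(\zeta;z,V)=\sum_{m=1}^{M_0}\sum_{e=1}^D\chi_{m,e}\,A_{\alpha_m}(\zeta)\,W_m(V)^e.$$
The vector $z$ enters only through the coefficients of $W_m$ in \eqref{eq:W}.

Suppose that the letters of an itinerary form a power of the base word. Then $\alpha_m$ and $W_m$ have period $M_0$ in $m$. The Taylor terms of degrees $1,\dots,D$ in $V$ of
\begin{equation}\label{eq:roots}
\sum_{m=1}^{M-1}\varsigma_mA_{\alpha_m}(\zeta)\sqrt{a_m-a_0-W_m(V)}
\end{equation}
therefore add up to $\Phi_\chi$ for an array $\chi$. Passage $m$ contributes the vector
\begin{equation}\label{eq:atom}
\varsigma_m\Big((-1)^e\tbinom{1/2}{e}(a_m-a_0)^{1/2-e}\Big)_{e=1,\dots,D}
\end{equation}
to the row of $\chi$ whose index is congruent to $m$ modulo $M_0$. We say that the itinerary \emph{attains} $\chi$.

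\begin{proposition}\label{prop:dense}
\begin{enumerate}
\item For a suitable $\chi$, the $2q$ polynomials $\Phi_\chi(z_j^0;z^0,\cdot)$ and $\partial_\zeta\Phi_\chi(z_j^0;z^0,\cdot)$ are equal to any prescribed real polynomials of degree at most $D$ without constant term.
\item The attained arrays are dense in $\R^{M_0\times D}$, even if the product $\prod_m\varsigma_m$ is prescribed.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By the multinomial formula, the coefficient of $V^\gamma$ in $\big(\sum_j\beta_jh_*(z_j^0)^tV_j\big)^e$, where $|\gamma|=e$, is a nonzero constant times $\big(\prod_jh_*(z_j^0)^{\gamma_j}\big)^t$. By Proposition \ref{prop:generic}(3) and the Vandermonde determinant, these powers, for $0\le t<t_*$, span the homogeneous polynomials of degree $e$. By \eqref{eq:word}, $\Phi_\chi(\zeta;z^0,V)$ can thus be any sum $\sum_\alpha A_\alpha(\zeta)R_\alpha(V)$, where the $R_\alpha$ have degree at most $D$ and no constant term. Now apply Proposition \ref{prop:generic}(1).

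(2) First replace $a_0$ by $0$ in \eqref{eq:atom}. The $e$-th entry becomes $\varsigma_m2^{(2e-1)\nu_m}$ times a nonzero constant that depends only on $e$ and on the row. Any $D$ consecutive values of $\nu_m$ give a basis of $\R^D$, again by the Vandermonde determinant. The vectors of this basis tend to $0$ as the values tend to $-\infty$, so their integer combinations approximate any given vector. Hence any array is approximated by a finite sum of contributions with signs $\pm1$.

Take enough copies of the base word to give each contribution its own passage and to leave at least one of the passages $1,\dots,M-1$ unused. At the unused passages take $\nu_m$ so negative that their total contribution is negligible for every choice of signs. Use one of these signs to fix the product. Finally, take $\nu_0$ so large that $a_0<a_m$ for all $m\geq 1$ and the effect of $a_0$ on \eqref{eq:atom} is negligible.
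\end{proof}

\section{Local Stability and Exact Tuning}\label{sec:tuning}

Approximate Taylor coefficients are not enough. We shall have to work in a very small neighborhood of the cycle, where an error in a coefficient of low degree would dominate all terms of higher degree. We remove these errors with the continuous parameters $z_j$.

Take $q=1+d\binom{d+D}{d}$ and give the entrants three roles.
\begin{itemize}
\item The \emph{regulator} $j=0$ keeps firm $3$ on its cycle.
\item The \emph{carriers} $i\in\cC=\{1,\dots,d\}$ will follow the prescribed flow.
\item The remaining entrants are the \emph{tuners}. We index them by the set $\cT$ of pairs $\tau=(i,\gamma)$, where $i\in\cC$ and $\gamma$ is a multi-index in $d$ variables with $1\le|\gamma|\le D$. Each tuner controls one Taylor coefficient.
\end{itemize}
Put $\cR=\{0\}\cup\cT$ and $w=(y,u_\cR)$, so that the state is $(w,u_\cC)$.

\begin{definition}[Resident Cycle]
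A \emph{resident cycle} is a fixed point $(w^*,0)$ of $S^P$ that satisfies two conditions.
\begin{enumerate}
\item Along its orbit, $y$, the $u_j$ with $j\in\cR$, and all growth factors are positive.
\item The derivative $J$ of the $w$-component of $S^P$ with respect to $w$ has spectral radius less than $1$.
\end{enumerate}
\end{definition}

Near a resident cycle, $S^P$ leaves $w$ unchanged exactly when
\begin{equation}\label{eq:slave}
\Pi=y,\qquad g_j=0\quad(j\in\cR).
\end{equation}
Since $J-I$ is invertible, these equations define an analytic function $w=\hat w(u_\cC)$. The \emph{reduced growth rate} of the carriers is
$$\hat g(u_\cC)=g_\cC\big(\hat w(u_\cC),u_\cC\big).$$

\begin{proposition}\label{prop:jet}
There is an integer $P$ with the following property. For every polynomial map $G:\R^d\to\R^d$ of degree at most $D$ with sufficiently small coefficients, there are parameters of $S$ and a resident cycle, both depending analytically on $G$, such that
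$$\hat g(u_\cC)=G(u_\cC)+O(|u_\cC|^{D+1}).$$
\end{proposition}

\begin{proof}
\emph{Step 1: the limit equations.} Let $A_*=A_{\alpha_{M_0}}$. For given $z$ and $\chi$, consider the system
\begin{equation}\label{eq:model}
\eta^2+W_0(V)=0,\qquad A_*(z_j)\eta+\Phi_\chi(z_j;z,V)=0\quad(j\in\cR).
\end{equation}
When its Jacobian in $(\eta,V_\cR)$ is invertible at the origin, it determines $(\eta,V_\cR)$ as functions of $V_\cC$. For $\tau=(i,\gamma)$, let $\Psi_\tau(z,\chi)$ be the coefficient of $V_\cC^\gamma$ in
$$A_*(z_i)\eta+\Phi_\chi(z_i;z,V)$$
along this solution. The map $\Psi=(\Psi_\tau)_{\tau\in\cT}$ is analytic.

By Proposition \ref{prop:dense}(1), choose $\chi^0$ such that $\Phi(\zeta)=\Phi_{\chi^0}(\zeta;z^0,V)$ satisfies
\begin{equation}\label{eq:target}
\Phi(z^0_0)=0,\qquad \Phi(z^0_i)=\sum_\gamma V_{(i,\gamma)},\qquad \Phi(z^0_\tau)=-V_\tau,\qquad \partial_\zeta\Phi(z^0_\tau)=V_\cC^\gamma
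\end{equation}
for $i\in\cC$ and $\tau=(i,\gamma)\in\cT$. At $(z^0,\chi^0)$, the Jacobian of \eqref{eq:model} is invertible because $A_*(z_0^0)\ne0$ and $\beta_0\ne0$. The solution has $\eta=0$ and $V_\cT=0$ identically, and the first equation determines $V_0$. Hence $\Psi(z^0,\chi^0)=0$.

Differentiate this solution with respect to $z_\tau$, where $\tau=(i,\gamma)$. The forms $W_m$ depend on $z_\tau$ only through the coefficient of $V_\tau$. Since $V_\tau=0$, this dependence contributes nothing. The regulator's equation gives $\dot\eta=0$. The tuners' equations then give $\dot V_\tau=V_\cC^\gamma$ and $\dot V_{\tau'}=0$ for $\tau'\ne\tau$. By \eqref{eq:target},
$$\frac{\partial\Psi}{\partial z_\cT}(z^0,\chi^0)=I.$$

By Proposition \ref{prop:dense}(2), fix an itinerary that attains an array $\chi$ close to $\chi^0$ and satisfies
\begin{equation}\label{eq:sign}
A_*(z_0^0)\prod_{m=1}^MY'(\xi_{\alpha_m})\prod_{m=1}^{M-1}\varsigma_m<0.
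\end{equation}
From now on only the coordinates $z_\cT$ of $z$ are varied. If $\chi$ is close enough to $\chi^0$, then $\Psi(\cdot,\chi)$ has a nondegenerate zero $z^1$ close to $z^0$.

We need one more consequence of this closeness. Eliminate $\eta$ and $V_0$ from \eqref{eq:model} by the first equation and the regulator's equation. At $(z^1,\chi)$, the derivative at the origin of the tuners' left-hand sides with respect to $V_\cT$ is then a matrix $E$ close to $-I$. In particular, $E$ is \emph{Hurwitz}: its eigenvalues have negative real parts.

\emph{Step 2: finite $p$.} Apply Proposition \ref{prop:cycle} at $z^*=z^1$, with a large ball for $b$. For $z$ near $z^1$ and a small vector $V^*$ with $V^*_\cC=0$, determine $b$ and $\delta$ by
\begin{equation}\label{eq:recipe}
\Gamma^p(0,V^*,z,b)=0,\qquad \delta=\Delta^p(0,V^*,z,b).
\end{equation}
The limit of $\Gamma^p$ is $b$ plus a function of the other variables. For large $p$, \eqref{eq:recipe} therefore has an analytic solution, which converges as $p\to\infty$. With these parameters, $(\mu/2,4^{-p}V^*)$ is a fixed point of $S^P$ at which every $g_j$ vanishes.

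When $V^*=0$, this point is the critical point of the logistic map, so $\partial_y\Pi=0$. The smooth hypersurface $\{\Pi=y\}$ contains the set $\{\Delta^p=\delta\}$. The latter is also a smooth hypersurface, since $\partial\Delta^p/\partial V_0\to-\beta_0$. The two therefore coincide locally, and this persists for small $V^*$. Thus \eqref{eq:slave} takes the form
\begin{equation}\label{eq:finite}
\Delta^p(\eta,V,z,b)=\delta,\qquad \Gamma_j^p(\eta,V,z,b)=0\quad(j\in\cR).
\end{equation}
Let $\Psi^p(z,V^*)$ be the array of Taylor coefficients of degrees $1,\dots,D$ of $\Gamma^p_\cC$ along the solution of \eqref{eq:finite}, as a function of $V_\cC$.

For $V^*=0$ we have $\delta\to a_0$, and the first equation of \eqref{eq:finite} tends to $\eta^2+W_0(V)=0$. On that hypersurface, the limit of $\Gamma^p_j$ is $A_*(z_j)\eta$ plus the nonconstant part of \eqref{eq:roots} at $\zeta=z_j$. This differs from the expression in Step 1 only by terms of degree greater than $D$ in $V$. Such terms affect neither the Jacobian at the origin nor the Taylor coefficients of the solution up to degree $D$. Hence $\Psi^p$ is well defined for large $p$ and small $V^*$, and
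$$\Psi^p(\cdot,0)\to\Psi(\cdot,\chi)$$
uniformly on a complex neighborhood of $z^1$. For large $p$, the map $\Psi^p(\cdot,0)$ therefore has a real nondegenerate zero that tends to $z^1$. By the implicit function theorem, this zero continues to a nondegenerate zero $z(V^*)$ of $\Psi^p(\cdot,V^*)$ for small $V^*$.

\emph{Step 3: stability.} First take $V^*=0$ and $z=z(0)$. For large $p$ we have $0<\mu<4$. The periodic critical orbit then lies in $(0,4)$, so all growth factors are positive. Since $\partial_y\Pi=0$, the hypersurface $\{\Pi=y\}$ is a graph over $u$. Along this graph, the derivative of $g_\cR$ with respect to $u_\cR$ is
$$K=\partial_{u_\cR}g_\cR+\partial_yg_\cR\,\partial_{u_\cR}\Pi.$$

Consider the curve in the hypersurface on which $u_j=0$ for all $j\ne0$. At the fixed point, Proposition \ref{prop:cycle}(2) gives $dV_0/d\eta=o(1)$ and $dg_0/dy=d\Gamma_0^p/d\eta=A_*(z_0^0)+o(1)$. By Proposition \ref{prop:cycle}(3) and \eqref{eq:sign},
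$$K_{00}=\big(A_*(z_0^0)+o(1)\big)\frac{\partial\Pi}{\partial u_0}<0.$$
The Schur complement of $K_{00}$ in $K$ is the derivative of $g_\cT$ with respect to $u_\cT$ along $\{\Pi=y,\ g_0=0\}$. It equals $2^p(E+o(1))$ and is therefore Hurwitz. We now fix $p$ so large that all these conclusions hold.

We use the following elementary fact twice. If $M_1$ is invertible and $\rho\to0^+$, the eigenvalues of
\begin{equation}\label{eq:block}
\begin{pmatrix}M_1+O(\rho)&M_2+O(\rho)\\ \rho M_3+O(\rho^2)&\rho M_4+O(\rho^2)\end{pmatrix}
\end{equation}
form two groups. One group tends to the spectrum of $M_1$. The other, divided by $\rho$, tends to the spectrum of $M_4-M_3M_1^{-1}M_2$. For the second assertion, evaluate the characteristic determinant at $\rho x$ and divide its lower rows by $\rho$.

By this fact, $\Theta K$ is Hurwitz for $\Theta=\diag(1,\vartheta,\dots,\vartheta)$ with some small $\vartheta>0$. Now take $4^{-p}V^*_\cR=\rho\,(1,\vartheta,\dots,\vartheta)$ and $z=z(V^*)$. Since $g_\cR=0$ at the fixed point, $J-I$ has the form \eqref{eq:block} with
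$$M_1=-1,\qquad M_2=\partial_{u_\cR}\Pi,\qquad M_3=\Theta\,\partial_yg_\cR,\qquad M_4=\Theta\,\partial_{u_\cR}g_\cR.$$
One eigenvalue of $J$ tends to $0$. The others are $1+\rho(x+o(1))$, where $x$ runs over the spectrum of $\Theta K$. For small $\rho>0$ they all lie in the open unit disk, so the fixed point is a resident cycle. Fix such a $\rho$, and with it $V^*$.

\emph{Step 4: the constant terms.} Let $z_\cT$ vary near its chosen value, with $b$ and $\delta$ still given by \eqref{eq:recipe}. In addition, multiply each $\lambda_i$, $i\in\cC$, by $\exp(e_i/P)$, where $e\in\R^d$ is small. The carriers are absent on the resident cycle, so this last change does not move the cycle, and it gives $\hat g(0)=e$.

For $e=0$, the Taylor coefficients of $\hat g$ of degrees $1,\dots,D$ are fixed nonzero multiples of the entries of $\Psi^p(z,V^*)$. Hence the map from $(e,z_\cT)$ to the Taylor polynomial of $\hat g$ vanishes at the chosen point. Its derivative there is block triangular with invertible diagonal blocks. The inverse function theorem completes the proof.
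\end{proof}

\section{Universality}\label{sec:univ}

It remains to turn the Taylor polynomial into dynamics by rescaling.

\begin{proposition}\label{prop:flow}
Let $F$ be a polynomial vector field on $\R^d$ of degree at most $D$, and let $q=1+d\binom{d+D}{d}$. For all $B,r,\varepsilon$ as in Definition \ref{def:rep}, there are parameters for which $S$ $(r,\varepsilon)$-reproduces $F$ on $B$. They can be chosen so that $N$ is arbitrarily large.
\end{proposition}

\begin{proof}
Let $O$ be an open ball that contains the solutions of $F$ starting in $B$ up to time $1$. For $\omega>0$, define the field $F^\omega$ by
$$F^\omega_i(v)=(1+\omega v_i)F_i(v).$$
Fix $\omega$ so small that $1+\omega v_i>0$ on the closure of $O$, that the solutions of $F^\omega$ from $B$ stay in $O$ up to time $1$, and that its time-one map $f^\omega$ is within $\varepsilon/2$ of $f$ in $C^r(B)$.

For a large integer $N'$, define $\sigma>0$ by $\sigma^{D+1/2}=1/N'$. With $\mathbf 1=(1,\dots,1)$, put
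$$G(u_\cC)=\frac{\omega}{N'}\,F\Big(\frac{u_\cC/\sigma-\mathbf 1}{\omega}\Big).$$
The coefficients of $G$ are $O(\sigma^{1/2})$, so Proposition \ref{prop:jet} applies. By analytic dependence on $G$, the remainder in that proposition and the bounds on $\hat w$ are uniform on a fixed complex neighborhood. Define $H$ by
$$u_\cC=\sigma(\mathbf 1+\omega v),\qquad w=\hat w(u_\cC)+\sigma^{D+1}s.$$

Let bars denote the image under $S^P$. Uniformly for bounded complex $(v,s)$,
$$g_\cC=\hat g(u_\cC)+O(\sigma^{D+1})=\frac1{N'}\big(\omega F(v)+O(\sigma^{1/2})\big).$$
In particular, $\bar u_\cC-u_\cC=O(\sigma^{D+3/2})$, and the same bound holds for $\hat w(\bar u_\cC)-\hat w(u_\cC)$. By the definition of $\hat w$,
$$\bar w=\hat w(u_\cC)+\sigma^{D+1}\big(J_0s+o(1)\big),$$
where $J_0$ is the matrix $J$ for $G=0$. In the new coordinates, $S^P$ is therefore
\begin{equation}\label{eq:euler}
\bar v=v+\frac1{N'}\big(F^\omega(v)+o(1)\big),\qquad \bar s=J_0s+o(1).
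\end{equation}

Choose a norm with $\|J_0\|<1$, and a ball in this norm that contains a complex neighborhood of $\DD$. For large $N'$, the variable $s$ stays in this ball as long as $v$ stays in a fixed bounded set. The first equation in \eqref{eq:euler} is Euler's scheme for $F^\omega$ with an error $o(1/N')$ per step. By the discrete Gronwall inequality, for $N'$ steps it stays within $o(1)$ of the solution of $F^\omega$, uniformly for initial points in a small complex neighborhood of $B$. After these steps $s=o(1)$.

Thus $H^{-1}\circ S^{PN'}\circ H$ converges to $(v,s)\mapsto(f^\omega(v),0)$ on a complex neighborhood of $B\times\DD$, and hence in $C^r(B\times\DD)$. The real orbits under consideration start with positive coordinates and stay close to the orbit of the resident cycle. All multiplicative factors in \eqref{eq:S} are positive there, so the coordinates remain positive. Finally, $v_i$ is an affine function of $u_i$. This proves the proposition with $N=PN'$.
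\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be polynomial, so that $n=q+3$. Apply Proposition \ref{prop:flow} with an error much smaller than $\varepsilon$, and with $N$ so large that $|\theta_1|^N$ and $|\theta_2|^N$ are also much smaller than $\varepsilon$. Adjoin the variables $s_1,s_2$ of Proposition \ref{prop:limit} to the contracted coordinates. The $N$-th iterate of the product map in that proposition then satisfies condition (2) of Definition \ref{def:rep}.

Keep $N$ and the parameters of $S$ fixed, and let $\kappa\to0$. By Proposition \ref{prop:limit}, all conditions of Definition \ref{def:rep} hold for $T_n$ when $\kappa$ is small. The costs and speeds \eqref{eq:par} are then positive. With $H$ and $N$ fixed, the conditions are open in all parameters of the game.

If $F$ is only smooth, approximate it in $C^{r+1}$ by a polynomial field on a ball whose interior contains the solutions from $B$ up to time $1$. The time-one maps are then close in $C^r(B)$, and the polynomial case applies.
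\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For the price $1-Q$, the marginal profit is $1-c_i-Q-x_i$. Omit firms $1$ and $2$, and use \eqref{eq:par} with the outputs $\kappa y/2$ and $\kappa u_j$. The game of these $q+1$ firms is exactly $S$. For small $\kappa$ the costs are positive, and so are the prices along the orbits under consideration. Proposition \ref{prop:flow} gives the polynomial case. Openness and the smooth case follow as above.
\end{proof}

\section{Attractors and Robust Chaos}\label{sec:chaos}

Definition \ref{def:rep} concerns a single iterate. Because it controls derivatives and the transverse directions, it also has consequences for all time.

We recall the persistence theorem for normally contracted manifolds; see \cite{HPS}, and \cite{Berger} for maps that need not be invertible. Let a smooth map $\psi$ restrict to a diffeomorphism of a compact submanifold $\cM$ without boundary. Suppose that, at each point of $\cM$, the derivative induced on the normal bundle has norm less than $\min\{1,\|(D\psi|_{T\cM})^{-1}\|^{-r}\}$. Then every map sufficiently $C^r$-close to $\psi$ has an attracting invariant $C^r$ submanifold that is $C^r$-close to $\cM$.

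\begin{corollary}\label{cor:mfd}
Let $X$ be a smooth vector field on a compact manifold $\cM$ without boundary, and let $r\ge1$ and $\varepsilon>0$. For some $n$ and a nonempty open set of parameters, an iterate of $T_n$ has an attracting invariant $C^r$ manifold of positive outputs that is diffeomorphic to $\cM$. On this manifold, the iterate is conjugate to a diffeomorphism within $C^r$ distance $\varepsilon$ of the time-one map of $X$.
\end{corollary}

\begin{proof}
Embed $\cM$ in some $\R^d$, and let $\operatorname{pr}$ be the nearest-point projection onto $\cM$. Take a compactly supported field $F$ that equals $X(\operatorname{pr}v)-C(v-\operatorname{pr}v)$ near $\cM$. For large $C$, the map $(v,s)\mapsto(f(v),0)$ and the manifold $\cM\times\{0\}$ satisfy the hypothesis above. Apply Theorem \ref{thm:main} with a large ball and a sufficiently small error.
\end{proof}

\begin{corollary}\label{cor:chaos}
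In each of the following cases there is a nonempty open set of parameters of $T_n$, and a nonempty open set of initial outputs, such that every orbit from the latter set stays in a compact subset of $(0,\infty)^n$ and has the stated property.
\begin{enumerate}
\item For $n=34$, the orbit of $x$ satisfies $\liminf_{t\to\infty}\frac1t\log\|DT_n^t(x)\|>0$.
\item For any given $k\geq1$ and a suitable $n$, there is a $k$-dimensional space of tangent vectors that grow exponentially along the orbit.
\end{enumerate}
In particular, none of these orbits converges to a linearly stable cycle.
\end{corollary}

\begin{proof}
(1) By Tucker's theorem \cite{Tucker} (see also \cite{MPP}), system \eqref{eq:lorenz} has a singular hyperbolic attractor. This is a compact attracting set with a dominated splitting into a contracted line and a plane in which the flow expands area exponentially. We use the standard cone argument, as in \cite{TS}.

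Let $F$ be a large constant multiple of the Lorenz field. There is then a compact neighborhood $U$ of the attractor, with $f(U)\subset\operatorname{int}U$, and a continuous field of closed cones around planes on $U$, with two properties. The derivative $Df$ maps the cones strictly into themselves, and it multiplies area by at least $4$ on every plane contained in a cone.

On $U\times\DD$, use the cones of vectors $(\dot v,\dot s)$ such that $\dot v$ lies in the given cone and $|\dot s|\le a|\dot v|$, with a small constant $a>0$. The map $(v,s)\mapsto(f(v),0)$ sends $U\times\DD$ into its interior. It maps these cones strictly into themselves and multiplies area in them by at least $3$. All three properties persist under $C^1$-small perturbations, with $2$ in place of $3$.

By Theorem \ref{thm:main} with $d=3$ and $D=2$, they hold for $H^{-1}\circ T_{34}^N\circ H$ on an open set of parameters. The derivative of the $t$-th iterate of this map has norm at least $2^{t/2}$ everywhere on $U\times\DD$. The orbits of $T_{34}$ stay in the union of the first $N$ images of $H(U\times\DD)$. This is a compact set of positive outputs, on which $DT_{34}$ is bounded. The assertion follows.

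(2) Take the suspension flow of a hyperbolic toral automorphism with $k$ expanding directions, and extend it to $\R^d$ as in Corollary \ref{cor:mfd}. Multiply the field by a large constant. The time-one map then has a trapping neighborhood with a strictly invariant field of cones around $k$-planes, in which it multiplies lengths by at least $4$. The argument of (1) applies with length in place of area.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

With the isoelastic demand, constant marginal costs and the usual decision rules, differences in costs and speeds are enough to approximate every smooth flow, provided that sufficiently many gradient firms are present. The resulting behavior is attracting in the transverse directions and occurs on open sets of parameters. It does not depend on the rules of the two large firms. In particular, whatever LMA contributes to local stability in \cite{Li}, its use by both large firms places no limit on the complexity that entrants can bring.

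The construction is an existence proof. The gradient firms are small, their speeds $k_i$ are of order $1/\kappa$, and the price stays close to its duopoly value. We give no useful bounds on the time scale $N$, on the size of the parameter set or on the size of the basin. The theorems also make no claim about the attractors of the triopolies themselves. It would be interesting to find the least number of firms that allows robust chaos, and to decide whether a market of adaptive firms alone is universal.

\end{document}
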